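# PROVABLE SLOWDOWNS FROM LINKAGE-BASED JUMPS ON NEARLY ACYCLIC GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomised local search (RLS) with jumps can need weakly exponential time to order a directed acyclic graph (DAG). A recent variant, DSM-RLS, learns arcs, jumps linked vertices together, and orders every DAG in expected polynomial time. Guarantees for the Feedback Arc Set problem on cyclic graphs were left open. We show that the advantage can be reversed when the graph is just one arc away from a DAG. We construct $n$-vertex graphs with optimum 1 that plain RLS solves in expected polynomial time from every start. From a uniformly random start, DSM-RLS with constant probability keeps $\Omega(n/\log n)$ back arcs forever, even if it is given all arcs in advance. On disjoint unions of such graphs, DSM-RLS needs exponentially many restarts, while RLS remains polynomial.

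We then determine the limit for any mutation that re-interleaves $g\ge2$ groups of vertices, however the groups are chosen. If the optimum is below $g$, a non-worsening sequence of such moves to an optimum always exists. If the optimum equals $g$, a worst-case start can trap elitist search at $\Omega(n/g^2)$ back arcs.

## 1 INTRODUCTION

The FEEDBACK ARC SET (FAS) problem asks for an ordering of the vertices of a directed graph with as few back arcs as possible. It is a natural test case for evolutionary algorithms (EAs) on permutations. Anonymous (2027) recently analysed the case of optimum zero, which is topological sorting. They proved that *Randomised Local Search* (RLS) needs expected time $e^{\Omega(n^{1/3})}$ on a double star. They then designed *DSM-RLS*, which stores learned arcs in a dependency structure matrix (DSM) and lets linked vertices follow a jumping vertex. It orders every DAG with $m$ arcs in $O(n^2m)$ expected generations.

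In their experiments, DSM-RLS also outperformed RLS on subdivided cyclic graphs, and they left guarantees for FAS to future work. Since FAS is NP-hard, one cannot expect polynomial time in general. It is reasonable to hope for a guarantee when the optimum is small, because FAS is then tractable (Chen et al., 2008). One might also hope for an approximation guarantee, or at least that correct linkage information never makes the search much slower. This leads to our question: *how far beyond acyclic graphs does the benefit of linkage-based jumps extend?*

We first show that all three hopes fail for DSM-RLS already at optimum 1 (Theorem 3.1). On our graphs, RLS finds an optimum in expected polynomial time. DSM-RLS, started uniformly at random, has constant probability of keeping $\Omega(n/\log n)$ back arcs forever. As the graphs have $O(n)$ arcs, this is within a logarithmic factor of the worst ordering. On $r$ disjoint copies, the failure probability is $1-e^{-\Omega(r)}$.

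Learning is not at fault, as the result also holds when the DSM equals the adjacency matrix. The cause is that the operator overshoots. A plain jump moves the only back arc of a cycle one step along that cycle. On a four-cycle in our graph, a DSM-jump moves it two steps, and so it always skips the one arc that ought to point backwards.

We next ask whether another linkage model or repair rule could avoid such traps. A DSM-jump splits the vertices into two groups and preserves the order within each. For moves with $g$ groups we find an exact threshold (Theorem 4.1): inescapable suboptimal solutions never exist when the optimum is below $g$, and they can exist when it equals $g$. This second result concerns elitist selection and worst-case starting points, but places no restriction on how the groups are chosen.

**Related Work.** The closest work is Anonymous (2027), whose algorithm and characterisation of detected arcs we use. Our graph also borrows the two stars of their hard instance, although here they serve to speed up certain moves. Baumann et al. (2024; 2025) analysed jumps on a related vertex ordering problem. Branson & Sutton (2023) proved positive results for jump-and-repair operators on parameterised graph problems.

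Thierens & Bosman (2012) observed experimentally that linkage models matched to the problem structure can be less efficient than learned ones. Sudholt (2009) proved, on constructed pseudo-Boolean functions, that small changes to the local search inside an EA can cause superpolynomial slowdowns. We are not aware of an earlier such result for linkage-based operators on permutations. Fomin et al. (2010) and Grüttemeier et al. (2022) studied the cost of searching large neighbourhoods of orderings, whereas Theorem 4.1 asks whether such neighbourhoods offer a way out at all.

Our analysis of RLS uses the canonical path method (Jerrum & Sinclair, 1989; Diaconis & Stroock, 1991). Repeating a gadget to defeat restarts is a standard device (see, e.g., Oliveto et al., 2009).

## 2 PRELIMINARIES

Let $G=(V,E)$ be a directed graph with $n$ vertices, $m$ arcs and adjacency matrix $(a_{u,v})$. All graphs are unweighted and have no loops, parallel arcs or bidirected arcs. For a permutation $\pi$ of $V$, we write $u<_\pi v$ if $u$ precedes $v$. An arc $(u,v)$ is *forward* if $u<_\pi v$ and a *back arc* otherwise. The objective $f(\pi)$ counts the back arcs, and its minimum is the *optimum* of $G$.

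A move *breaks* an arc if it turns it into a back arc, and *resolves* a back arc if it makes it forward. A *forward path* uses only forward arcs. Every directed cycle has a back arc, and we call a cycle *tight* if it has exactly one.

A *jump* removes the vertex at position $i$ and reinserts it at position $j$. In each generation, RLS applies a jump with uniformly random $i\ne j$ and accepts the offspring unless $f$ increases.

**Linkage learning.** We identify a DSM with a set $D$ of ordered pairs. DSM-RLS fills it using the *Non-Monotonicity Check* (NMC). We need only two facts about this check. First, each permutation it evaluates arises from the current one by repositioning at most two vertices. Second, its output is as follows.

**Lemma 2.1** (Anonymous, 2027, Lemma 4.1)**.** *Let $B$ be the set of vertices strictly between $u$ and $v$ in $\pi$. The NMC applied to $\pi$ reports $(u,v)$ if and only if $(u,v)\in E$ and*
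$$\sum_{w\in B}(a_{w,u}-a_{u,w})\in\{0,1\}\quad\text{or}\quad\sum_{w\in B}(a_{w,v}-a_{v,w})\in\{0,-1\}.$$

**DSM-jumps.** A *DSM-path* is a sequence of vertices, increasing in $\pi$, whose consecutive pairs belong to $D$. A DSM-jump draws positions $i,j$ uniformly at random. We call $u=\pi_i$ its *main vertex* and $j$ its *target*. If $i<j$, its *window* is $W=\{\pi_{i+1},\dots,\pi_j\}$ and it proceeds as follows.

1. Jump $u$ to position $j$.
2. Scan $W$ from right to left. For each $w$ that has a DSM-path from $u$ in $\pi$, try the *repair jump* that places $w$ directly behind $u$. Keep this jump unless it increases $f$.

The case $j<i$ is the mirror image, using DSM-paths that end in $u$.

DSM-RLS starts from a uniformly random permutation. In each generation, it first adds to $D$ all pairs reported by the NMC for the current permutation. It then performs a DSM-jump and accepts the offspring unless $f$ increases. By Lemma 2.1, $D\subseteq E$ at all times. We let both algorithms run forever.

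## 3 DSM-RLS FAILS ON GRAPHS THAT PLAIN RLS SOLVES

For $k\ge2$, let $\ell=4\lceil\log_2k\rceil$ and $N=k\ell$. The graph $H_k$ consists of the following parts; see Figure 1.

- The *spine* is the path $t_3\to t_2\to t_1\to t\to s\to s_1\to s_2\to s_3$ together with the shortcuts $(t_3,t)$ and $(s,s_3)$. We call $(t,s)$ the *neck*.
- The path $s\to x\to y\to t$ forms a four-cycle with the neck. We call this cycle the *square*.
- There are $k$ disjoint *strands*, each a path $p_1\to\dots\to p_\ell$.
- There are two sets $L$ and $R$ of $N$ *leaves* each.
- The *attachment arcs* are $(s_1,p_1)$, $(s_3,p_1)$, $(p_\ell,t_1)$ and $(p_\ell,t_3)$ for each strand, $(q,t_3)$ for each $q\in L$, and $(s_3,q)$ for each $q\in R$.

```
 L                 y <--- x                R
 |                 |      ^                ^
 v                 v      |                |
 t3 -> t2 -> t1 -> t ---> s -> s1 -> s2 -> s3
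 ^           ^                 |           |
 +-----+-----+                 +-----+-----+
       |                             v
      p_l <--------- ... <--------- p_1
```
*Figure 1: The graph $H_k$, showing one of the $k$ strands and omitting the two shortcuts.*

The ten vertices of the spine and the square form the *core*. Every cycle contains the neck, and every cycle other than the square traverses exactly one whole strand. In particular, $H_k$ has optimum 1.

Let $G_{r,k}$ be the disjoint union of $r$ copies of $H_k$. It has $n=r(3N+10)=\Theta(rk\log k)$ vertices, $O(n)$ arcs and optimum $r$.

**Theorem 3.1.** *There are constants $c>0$ and $k_0$ such that the following holds on $G_{r,k}$ for all $k\ge k_0$ and $r\ge1$.*

*(a) From every initial permutation, RLS finds an optimum in $O(n^{22})$ expected generations.*

*(b) With probability at least $1-e^{-cr}$, every permutation that DSM-RLS ever evaluates has at least $crk$ back arcs. This remains true if $D$ is initialised with any subset of $E$.*

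A *restart* draws a fresh uniformly random permutation and may keep the DSM. Part (b) applies to each run conditionally on the earlier ones. Hence at least $e^{cr}$ runs are needed in expectation to reach an approximation ratio below $ck$. Choosing $r=1$, $r=\Theta(n^\varepsilon)$, or $k$ a large constant gives the following.

**Corollary 3.2.** *Each of the following holds on a family of graphs that RLS solves in expected polynomial time.*

1. *The optimum is 1, and with constant probability a run of DSM-RLS keeps $\Omega(n/\log n)$ back arcs forever.*
2. *For any fixed $0<\varepsilon<1$, DSM-RLS needs $e^{\Omega(n^\varepsilon)}$ expected runs to beat a ratio of order $n^{1-\varepsilon}/\log n$.*
3. *For any fixed $\rho\ge1$, DSM-RLS needs $e^{\Omega(n)}$ expected runs to find a $\rho$-approximation. These graphs have bounded degree.*

### 3.1 PLAIN RLS ESCAPES

RLS performs a symmetric random walk on each fitness level. It therefore suffices to find short routes to better permutations that do not overlap too much.

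**Lemma 3.3.** *Suppose that every non-optimal permutation is assigned a route of at most $\Lambda$ jumps, none of which increases $f$, that ends in a better permutation. If every permutation lies on at most $K$ routes, then RLS finds an optimum from any start in $O(mK\Lambda n^3\log n)$ expected generations.*

*Proof Sketch of Theorem 3.1(a) (Full proof in Appendix A).* At most three jumps move a back arc around the square onto the neck. The core can then be moved to the two ends of the permutation without loss, which leaves back arcs only on the neck and the strands. A back arc on a strand is resolved by separating the two parts of that strand. This merges $2^{\ell}n^{O(1)}$ routes, which is polynomial because $\ell=O(\log n)$. □

### 3.2 DSM-RLS GETS LOCKED IN

We call a copy of $H_k$ *primed* if all spine arcs are forward and the square is ordered as $t,s,x,y$ or as $x,y,t,s$. The only back arc of the square is then $(y,t)$ or $(s,x)$. A primed copy is *locked* if all attachment arcs are forward as well. In a locked copy, each strand is closed to a cycle by forward arcs, so each strand contains a back arc.

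We call $D\subseteq E$ *faithful* on a copy if every forward arc $(v,w)$ of that copy has a DSM-path from $v$ to $w$. DSM-paths and forward paths then connect the same pairs of vertices.

**Lemma 3.4.** *Suppose that the core of a copy is initially ordered as*
$$t_3,\ t_2,\ t_1,\ t,\ s,\ s_1,\ s_2,\ s_3,\ x,\ y. \tag{1}$$
*In every generation that starts with this copy primed, the DSM used for the jump is faithful on it.*

The next lemma is the main step. It shows in particular that, with a faithful DSM, a locked copy stays locked.

**Lemma 3.5.** *Let a copy be primed and let $D$ be faithful on it. Suppose that the copy is locked or that each of its strands has at least two back arcs. After a DSM-jump and selection, the copy is still primed and none of its attachment arcs has been broken.*

*Proof Sketch of Theorem 3.1(b) (Full proof in Appendix B).* A copy starts in the order (1) with constant probability. A back arc on a strand survives until one of its endpoints is the main vertex. With high probability, all strands of the copy therefore keep two back arcs for $\Theta(n)$ generations, during which Lemma 3.5 applies.

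Meanwhile, one leaf of $R$ jumping far to the left pulls $s_1$ and $s_3$ along and resolves all their attachment arcs at once. A leaf of $L$ does the same for $t_1$ and $t_3$. There are enough leaves for both events to occur in a constant fraction of the copies, and these copies are then locked forever. □

## 4 MOVING MORE GROUPS ONLY POSTPONES THE FAILURE

We call $\sigma$ a *$g$-shuffle* of $\pi$ if $V$ can be partitioned into at most $g$ groups such that $\pi$ and $\sigma$ induce the same order on each group. A *$g$-descent* is a sequence of $g$-shuffles, none of which increases $f$.

A DSM-jump is a 2-shuffle, whose groups are the moved and the unmoved vertices. This holds for every matrix, correct or not, and for every rule that decides which repair jumps to keep. Moving a contiguous block is also a 2-shuffle. Moreover, $d$ plain jumps form a $(d+1)$-shuffle, and $d$ DSM-jumps form a $2^d$-shuffle.

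**Theorem 4.1.** *Let $g\ge2$.*

*(a) If the optimum of $G$ is less than $g$, then from every permutation there is a $g$-descent of length $O(n^2)$ to an optimal permutation.*

*(b) For every $h>g$, there is a graph with $n=\Theta(g^2h)$ vertices and optimum $g$, and a permutation with $h$ back arcs from which no $g$-descent changes the set of back arcs.*

*Proof Sketch (Full proof in Appendix C).* For (a), we cut the permutation into at most $g$ intervals so that no back arc of a fixed optimal permutation lies within one interval. Each interval can be sorted without loss, and one shuffle merges them.

For (b), we use a grid with $g+1$ rows. The trap lists it by rows, and an optimal permutation lists it by columns. Resolving any back arc of the trap breaks $g$ other arcs or a costly bundle of paths. Resolving $g$ back arcs without breaking a bundle reverses the order of $g+1$ vertices, which no $g$-shuffle can do. □

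A uniformly random start hits the trap with positive probability, which gives the following.

**Corollary 4.2.** *Consider an algorithm that keeps one permutation, starts uniformly at random, rejects worse offspring, and only creates offspring that are $g$-shuffles of their parent. On the graphs of Theorem 4.1(b), its expected time to reach fewer than $h=\Theta(n/g^2)$ back arcs is infinite, even if it knows the graph.*

In particular, no change to the linkage model or to the acceptance rule for repair jumps gives DSM-RLS finite expected optimisation time on all graphs with optimum 2.

**Limitations.** The results are asymptotic and concern constructed graphs, so they do not contradict the experiments of Anonymous (2027). We have not optimised $c$, $k_0$ or the exponent 22. Theorem 3.1(b) uses the fact that DSM-RLS keeps neutral repair jumps. For a constant optimum it gives only a constant failure probability, and thus does not rule out restarts in that case. Theorem 4.1(a) asserts that a descent exists, not that a black-box algorithm finds it quickly. Corollary 4.2 rests on an unlikely initialisation.

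## 5 CONCLUSIONS

The polynomial guarantee for DSM-RLS stops exactly at optimum zero. At optimum 1, the algorithm can remain a factor $\Omega(n/\log n)$ from optimal on graphs that plain RLS solves in expected polynomial time, even with perfect linkage information. More generally, elitist moves that re-interleave $g\ge2$ groups are free of traps on all graphs with optimum at most $r$ if and only if $g>r$.

A worst-case guarantee for FAS must therefore use something else, such as restarts, the acceptance of worse solutions, or a number of groups that grows with the optimum. It remains open whether DSM-RLS with restarts runs in expected polynomial time on all graphs of constant optimum.

## REFERENCES

Anonymous. Provable speedups from linkage learning in evolutionary graph optimisation. Submission to *ICLR*, 2027.

Jakob Baumann, Ignaz Rutter, and Dirk Sudholt. Evolutionary computation meets graph drawing: Runtime analysis for crossing minimisation on layered graph drawings. In *Proceedings of GECCO '24*, pp. 1533–1541, 2024.

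Jakob Baumann, Ignaz Rutter, and Dirk Sudholt. Analysing the effectiveness of mutation operators for one-sided bipartite crossing minimisation. In *Proceedings of GECCO '25*, pp. 872–880, 2025.

Luke Branson and Andrew M. Sutton. Focused jump-and-repair constraint handling for fixed-parameter tractable graph problems closed under induced subgraphs. *Theoretical Computer Science*, 951:113719, 2023.

Jianer Chen, Yang Liu, Songjian Lu, Barry O'Sullivan, and Igor Razgon. A fixed-parameter algorithm for the directed feedback vertex set problem. *Journal of the ACM*, 55(5), 2008.

Persi Diaconis and Daniel Stroock. Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*, 1(1):36–61, 1991.

Fedor V. Fomin, Daniel Lokshtanov, Venkatesh Raman, and Saket Saurabh. Fast local search algorithm for weighted feedback arc set in tournaments. In *Proceedings of AAAI '10*, 2010.

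Niels Grüttemeier, Christian Komusiewicz, and Nils Morawietz. Efficient Bayesian network structure learning via parameterized local search on topological orderings. arXiv:2204.02902, 2022.

Mark Jerrum and Alistair Sinclair. Approximating the permanent. *SIAM Journal on Computing*, 18(6):1149–1178, 1989.

Pietro S. Oliveto, Jun He, and Xin Yao. Analysis of the (1+1)-EA for finding approximate solutions to vertex cover problems. *IEEE Transactions on Evolutionary Computation*, 13(5):1006–1029, 2009.

Dirk Sudholt. The impact of parametrization in memetic evolutionary algorithms. *Theoretical Computer Science*, 410(26):2511–2528, 2009.

Dirk Thierens and Peter A. N. Bosman. Predetermined versus learned linkage models. In *Proceedings of GECCO '12*, 2012.

## A FULL PROOF OF THE UPPER BOUND FOR RLS (THEOREM 3.1(a))

*Proof of Lemma 3.3.* We may assume that each route stops at its first improvement and repeats no permutation. Let $P$ be the transition matrix of RLS. Fix a non-optimal value of $f$, let $\mathcal X$ be the set of permutations with this value, and let $Q$ be the restriction of $P$ to $\mathcal X$. The jump from $i$ to $j$ is undone by the jump from $j$ to $i$, so $Q$ is symmetric.

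Take any $\phi\colon\mathcal X\to\mathbb R$ and extend it by zero to all better permutations. Then
$$\phi^{\top}(I-Q)\phi=\sum_{\{\pi,\sigma\}\subseteq\mathcal X}P(\pi,\sigma)\big(\phi(\pi)-\phi(\sigma)\big)^2+\sum_{\pi\in\mathcal X}\ \sum_{\sigma:\,f(\sigma)<f(\pi)}P(\pi,\sigma)\,\phi(\pi)^2 .$$
By telescoping and the Cauchy–Schwarz inequality, $\phi(\pi)^2$ is at most $\Lambda$ times the sum of the squared increments of $\phi$ along the route of $\pi$. Each step of a route has probability at least $1/n^2$ and is used by at most $K$ routes. Summing over $\pi\in\mathcal X$ gives
$$\|\phi\|^2\le K\Lambda n^2\cdot\phi^{\top}(I-Q)\phi .$$

The largest eigenvalue of $Q$ is therefore at most $1-1/(K\Lambda n^2)$. As $Q$ is symmetric and entrywise non-negative, this eigenvalue is its spectral norm. From any start in $\mathcal X$, the probability of staying there for $\tau$ generations is thus at most $\sqrt{n!}\,e^{-\tau/(K\Lambda n^2)}$. Hence $\mathcal X$ is left after $O(K\Lambda n^3\log n)$ expected generations. There are at most $m$ non-optimal values. □

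*Proof of Theorem 3.1(a).* Let $\pi$ be non-optimal, and choose a copy with at least two back arcs. We build the route of $\pi$ in three stages, omitting jumps that would change nothing. Only vertices of this copy are jumped.

**Stage 1.** If the neck is forward, another arc of the square is a back arc. Its tail $w\in\{s,x,y\}$ has in-degree 1. Jump $w$ to position 1. This resolves at least one arc and breaks at most one, and the arc entering $w$ is now a back arc. After at most three such jumps, the neck is a back arc.

**Stage 2.** Jump $s,x,s_1,s_2,s_3$, in this order, to positions $1,\dots,5$. None of them passes an in-neighbour: $s$ already precedes $t$, and the in-neighbours of the others have already been placed. So no arc is broken. Symmetrically, jump $t,y,t_1,t_2,t_3$ to positions $n,\dots,n-4$.

Now every arc with an endpoint in the core is forward, except the neck. If $f$ has decreased, the route ends. Otherwise, some strand of the copy has a back arc $(p_j,p_{j+1})$.

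**Stage 3.** Call $p_1,\dots,p_j$ *early* and the other vertices of this strand *late*. Call the $\ell$ positions they occupy *slots*. As long as some slot holds a late vertex and the next slot holds an early one, exchange these two vertices using at most two jumps.

No core vertex of this copy and no other vertex of the strand lies between the two vertices. The only arc that can change direction is therefore $(p_j,p_{j+1})$, and it can only be resolved. After at most $\ell^2/4$ exchanges, all early vertices precede all late ones, so $f$ has decreased.

The routes have length $\Lambda\le13+\ell^2$. It remains to count the permutations $\pi$ whose route visits a given $\sigma$. If this happens before Stage 3, then $\pi$ is determined by $\sigma$, the chosen copy and the ten positions of its core in $\pi$. This gives at most $n^{11}$ possibilities. If it happens in Stage 3, we specify:

- the arc $(p_j,p_{j+1})$, which also identifies the copy (at most $n$ choices);
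- the last jump, if an exchange is only half finished (at most $n^2$ choices, including "none");
- the slots that held early vertices at the start of Stage 3 (at most $2^\ell\le16k^4$ choices);
- the positions of the core in $\pi$ (at most $n^{10}$ choices).

Exchanges preserve the order of the early vertices, the order of the late vertices, and the positions of all other vertices. So these data determine $\pi$, and $K=O(n^{17})$. With $m=O(n)$, Lemma 3.3 gives the bound $O(n^{21}\log^3n)$. □

## B FULL PROOF OF THE LOWER BOUND FOR DSM-RLS (THEOREM 3.1(b))

We first prove Lemma 3.4. We then describe a general DSM-jump (Lemma B.1) and derive Lemma 3.5. Lemmas B.2 and B.3 show how attachment arcs are resolved and why back arcs on strands persist. The probabilistic argument comes last.

Since $D\subseteq E$, a DSM-jump only jumps vertices in the copy of its main vertex, and the order within every other copy is unchanged.

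We also use a symmetry. Reverse all arcs and the permutation, and exchange the names $s\leftrightarrow t$, $s_i\leftrightarrow t_i$, $x\leftrightarrow y$, $L\leftrightarrow R$ and $p_j\leftrightarrow p_{\ell+1-j}$. This maps $H_k$ to itself and leftward DSM-jumps to rightward ones. It preserves the notions primed, locked and faithful.

*Proof of Lemma 3.4.* By Lemma 2.1, an arc is always reported if one of its endpoints has in-degree and out-degree at most 1. This covers all strand arcs and all arcs at $x$, $y$, $s_2$, $t_2$ and the leaves.

In the order (1), no neighbour of $t$ lies between $t_1$ and $t$. Likewise, no neighbour of $s$ lies between $t$ and $s$ or between $s$ and $s_1$. So $(t_1,t)$, $(t,s)$ and $(s,s_1)$ are learned before the first jump. Whenever the copy is primed, $t_3,t_2,t_1,t,s,s_1,s_2,s_3$ is therefore a DSM-path. This also covers the shortcuts.

Next, consider a forward arc $(v,p_1)$ with $v\in\{s_1,s_3\}$. The vertex $p_1$ has two in-neighbours and one out-neighbour. If its other in-neighbour is not between $v$ and $p_1$, the second sum in Lemma 2.1 is $0$ or $-1$, and the arc is reported in the current generation. Otherwise, $v=s_1<_\pi s_3<_\pi p_1$. Then $(s_3,p_1)$ is reported, and $s_1,s_2,s_3,p_1$ is a DSM-path. The arcs leaving $p_\ell$ are symmetric. □

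Consider a rightward DSM-jump with main vertex $u$ and window $W$. Let $C\subseteq W$ contain the vertices for which a repair jump is tried, and let $Z\subseteq C$ contain those for which it is refused. The set of moved vertices is $M=\{u\}\cup(C\setminus Z)$. Below, "forward" and "back" refer to the parent $\pi$.

**Lemma B.1.** *If $D$ is faithful on the copy of $u$, the following holds.*

*(i) The broken arcs are exactly the forward arcs from $M$ to $Z$. The resolved arcs are exactly the back arcs from $W\setminus M$ to $M$.*

*(ii) A vertex $w\in C$ belongs to $Z$ if and only if $\Delta(w)>0$, where*
$$\Delta(w)=\#\{\text{forward arcs from }w\text{ to }Z\}+a_{w,u}-a_{u,w}-\#\{\text{back arcs from }W\setminus M\text{ to }w\}. \tag{2}$$

*(iii) Every vertex of $Z$ lies on a tight cycle whose back arc is $(v,u)$ for some $v\in C$.*

*Proof.* By faithfulness, $C$ consists of the vertices of $W$ with a forward path from $u$. So every forward arc from $C\cup\{u\}$ to $W$ ends in $C$. A pair $v<_\pi w$ changes its order exactly if $v\in M$ and $w\in W\setminus M$. This gives (i).

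The repair jump of $w$ passes over $u$ and over the vertices of $W\setminus M$ to the right of $w$. The out-neighbours of $w$ among the latter lie in $Z$. Hence this jump changes $f$ by $\Delta(w)$, which gives (ii).

By (ii), every vertex of $Z$ has an arc to $u$ or a forward arc to $Z$. Following such forward arcs, we reach some $v\in Z$ with an arc to $u$. Together with a forward path from $u$, this gives (iii). □

*Proof of Lemma 3.5.* We may assume that the jump is rightward and that $u$ lies in the given copy. If $Z=\emptyset$, no arc is broken. The square then keeps its only back arc, and we are done.

Otherwise, Lemma B.1(iii) gives a tight cycle with back arc $(v,u)$ and $v\in C$. If every strand has at least two back arcs, the square is the only tight cycle. If the copy is locked, every back arc lies on the square or on a strand. This leaves two cases.

**Case 1: $(v,u)$ is $(y,t)$ or $(s,x)$.** This is the only back arc entering $u$, and the square is the only cycle through it. Write the square as $u\to w_1\to w_2\to v\to u$. Then $Z\subseteq\{w_1,w_2,v\}\subseteq C$, and no back arc enters any of these three vertices. As the square has no chords, (2) gives
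$$\Delta(v)=1,\qquad\Delta(w_2)=1,\qquad\Delta(w_1)=1-1=0 .$$
Hence $Z=\{w_2,v\}$.

The only arcs entering the square from outside are $(t_1,t)$ and $(t_3,t)$. Every path from $u$ to $t_1$ or $t_3$ contains $t$, and both vertices precede $t$, so neither is in $M$. By Lemma B.1(i), exactly one arc is broken, namely $(w_1,w_2)$, and $(v,u)$ is resolved. The back arc of the square thus changes from $(y,t)$ to $(s,x)$ or vice versa. The claim holds whether or not the offspring is accepted.

**Case 2: the copy is locked and $(v,u)=(p_{j-1},p_j)$ lies on a strand.** Since the cycle is tight, all other arcs of this strand are forward. Let $U$ consist of the vertices of the spine and of this strand. These are exactly the vertices on paths from $u$ to $v$, and all such paths are forward. Therefore $Z\subseteq U\setminus\{u\}\subseteq C$.

We first show that the last term of (2) vanishes for all $w\in C$. In a locked copy, the head of a back arc is either $t$ or a vertex of in-degree 1. A head of the second kind has no incoming forward arc, so it is not in $C$. If the head is $t$, the back arc is $(y,t)$ and $t\to s\to x\to y$ is a forward path. In that case $y\in W$ implies $y\in C$, and then $y\in M$ because $y\notin U$.

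So the term vanishes, and by Lemma B.1(i) no arc other than $(v,u)$ is resolved. Applying (2) from right to left now shows that
$$p_{j-1},\dots,p_1,\ s_3,\ s_2,\ s_1,\ s,\ t\ \in Z,$$
because none of these vertices is an out-neighbour of $u$.

Suppose that $j<\ell$. Then $t_1,t_2,t_3\in Z$ for the same reason. Further, $\Delta(p_\ell)\ge2-1>0$, so $p_\ell\in Z$. The tail of a broken arc lies in $M$ and on a path from $u$ to $v$. It is thus in $U\setminus Z\subseteq\{p_j,\dots,p_{\ell-1}\}$. Hence only strand arcs are broken, and the copy remains locked.

Suppose that $j=\ell$. The arc-disjoint forward paths $u\to t_1\to t$ and $u\to t_3\to t$ run within $M\cup Z$, start in $M$ and end in $Z$. Each of them contains a broken arc. As only one arc is resolved, the offspring is worse and is rejected. □

**Lemma B.2.** *Let a copy be primed, let $D$ be faithful on it, and let each of its strands have a back arc. Consider a DSM-jump whose main vertex is a leaf $q\in R$ with $s_3<_\pi q$, and whose target is at most the position of the leftmost vertex of the copy. The offspring is accepted, and in it all attachment arcs leaving $s_1$ and $s_3$ are forward. The symmetric statement holds for $L$, $t_1$ and $t_3$.*

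*Proof.* We use the mirror image of Lemma B.1. Since $q$ lies on no cycle, $Z=\emptyset$. So no arc is broken and the offspring is accepted.

The window contains all vertices of the copy to the left of $q$. Thus $M$ consists of $q$ and all vertices with a forward path to $q$. It contains $s_1$ and $s_3$, but no other leaf of $R$. It does not contain the first vertex of any strand, because a path from there to $q$ traverses that strand and hence a back arc. So every attachment arc that leaves $s_1$ or $s_3$ and is a back arc leads from $M$ to $W\setminus M$, and is resolved. □

**Lemma B.3.** *Let $D\subseteq E$ and let the strand arc $(v,w)$ be a back arc. It remains a back arc in every permutation evaluated during a DSM-jump whose main vertex is neither $v$ nor $w$.*

*Proof.* A rightward DSM-jump only jumps vertices to the right, so it can resolve $(v,w)$ only by jumping $w$. The only arc entering $w$ is a back arc, so no DSM-path leads to $w$ from another vertex. Hence no repair jump of $w$ is tried. Leftward jumps are symmetric, since $v$ has out-degree 1. □

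*Proof of Theorem 3.1(b).* Throughout, $k$ is sufficiently large, and all constants are independent of $k$ and $r$. Let $T=\lceil n/32\rceil$. We study the first $2T$ generations.

**Good copies.** Call a copy *good* if, in the initial permutation,

- its core has the order (1),
- at least $N/4$ leaves of $R$ follow $s_3$, and
- at least $N/4$ leaves of $L$ precede $t_3$.

Generate the initial permutation by sorting independent uniform keys in $[0,1]$. With probability $3^{-10}/10!$, the core keys lie in $[1/3,2/3]$ and have the order (1). Independently, with probability $1-o(1)$ as $k\to\infty$, at least $N/4$ keys of $R$ exceed $2/3$ and at least $N/4$ keys of $L$ are below $1/3$.

So the copies are good independently, each with probability at least $2\gamma_0$ for a constant $\gamma_0>0$. By a Chernoff bound, at least $\gamma_0r$ copies are good with probability at least $1-e^{-\gamma_0r/4}$.

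**Sweeps.** A *left sweep* of a good copy is a generation such that

- the main vertex is a leaf of $R$ that initially followed $s_3$ and is not currently the leftmost vertex of the copy, and
- the target is at most the position $\lambda$ of that leftmost vertex.

*Right sweeps* are defined symmetrically. Whatever the history, a left sweep of the copy has probability at least
$$\frac{(N/4-1)\lambda}{n^2}\ge\frac{\lambda}{13rn}.$$
Different copies have different values of $\lambda$, and their sweeps are disjoint events. Given any $b$ good copies, the next generation is therefore a left sweep of one of them with probability at least $(1+\dots+b)/(13rn)\ge b^2/(26rn)$.

Now fix a set of at least $\gamma r$ good copies, where $0<\gamma\le1$, and consider the next $T$ generations. While fewer than half of these copies have had a left sweep, a new one has a left sweep with probability at least $\gamma^2r/(104n)$ per generation. The number of swept copies thus stochastically dominates $\min\{\gamma r/2,X\}$, where $X$ is binomial with mean at least $\gamma^2r/3328$. Put $\gamma'=\gamma^2/10^4$. By a Chernoff bound, at least $\gamma'r$ of the copies are swept with probability at least $1-e^{-\gamma'r/4}$. The same holds for right sweeps.

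We apply this to left sweeps of the good copies in the first $T$ generations. We then apply it to right sweeps of the swept copies in the next $T$ generations. This yields constants $\delta>0$ and $\theta<1$ such that, with probability at least $(1-\theta^r)^3$, at least $\delta r$ good copies have both sweeps.

Put $\eta=1-(1-\theta)^3<1$. Then $(1-\theta^r)^3\ge1-\eta^r$. To see this, take a $3\times r$ array of independent events of probability $\theta$: if all events of some row occur, then some event occurs in every column.

**Fragile copies.** On each strand, consider the $\ell/2$ disjoint arcs $(p_{2i-1},p_{2i})$. Call such an arc *dormant* if it is initially a back arc and neither endpoint is a main vertex in the first $2T$ generations. Call a copy *fragile* if one of its strands has fewer than two dormant arcs.

The main vertices are independent, uniform on $V$, and independent of the initial permutation. Suppose that we replace $2T$ in the definition by an independent Poisson variable $Y$ with mean $n/4$. Then each vertex is independently never selected with probability $e^{-1/4}$. So the arcs are dormant independently, each with probability $e^{-1/2}/2>0.3$. The copies are then fragile independently, each with probability at most
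$$k\cdot\frac{\ell}{2}\cdot0.7^{\,\ell/2-1}\le\ell\cdot0.98^{\log_2k}=:\varepsilon_k ,$$
and $\varepsilon_k\to0$ as $k\to\infty$.

Since $2T\le n/8$, Chebyshev's inequality gives $\Pr(Y\ge2T)\ge1/2$. Additional generations can only make more copies fragile. Under the original definition, any $b$ given copies are therefore all fragile with probability at most $2\varepsilon_k^{\,b}$. By a union bound, at least $\delta r/2$ copies are fragile with probability at most $(4\varepsilon_k^{\delta/2})^r$.

Choose $k_0$ such that $4\varepsilon_k^{\delta/2}\le(1-\eta)/2$ for all $k\ge k_0$. Except with probability at most
$$\eta^r+\Big(\frac{1-\eta}{2}\Big)^r\le\Big(\frac{1+\eta}{2}\Big)^r,$$
at least $\delta r/2$ copies are good, have both sweeps and are not fragile.

**Locking.** Consider such a copy. By Lemma B.3, each of its strands has at least two back arcs throughout the first $2T$ generations. The copy is initially primed. By Lemmas 3.4 and 3.5 and induction, it stays primed during this time, and no attachment arc is broken.

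In particular, the leaves that initially followed $s_3$ or preceded $t_3$ still do so. Lemma B.2 therefore applies to both sweeps, and the copy is locked after generation $2T$. By Lemmas 3.4 and 3.5, it stays locked forever.

Thus every strand of this copy has a back arc in every current permutation. In a permutation evaluated by the NMC, the arcs of at most two strands can change direction. By Lemma B.3, a permutation evaluated during a DSM-jump resolves back arcs on at most one strand. So every evaluated permutation has at least $k-2\ge k/2$ back arcs in this copy, and at least $\delta rk/4$ in total. The theorem follows with $c=\min\{\delta/4,\ \ln(2/(1+\eta))\}$.

We only used that $D$ is a subset of $E$ containing all pairs reported so far. The proof therefore also covers any initial $D\subseteq E$. □

## C OMITTED PROOFS OF SECTION 4

*Proof of Theorem 4.1(a).* Let $\sigma$ be optimal and let $F$ be its set of back arcs, so $|F|\le g-1$. Given $\pi$, cut it once between the endpoints of each arc of $F$. This gives at most $g$ intervals, none of which contains both endpoints of an arc of $F$.

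Sort each interval into the order of $\sigma$ by swapping consecutive vertices that are out of order. This takes $O(n^2)$ swaps, each of which is a 2-shuffle. An arc between two swapped vertices is not in $F$, so it is forward in $\sigma$ and hence forward after the swap. Thus no swap increases $f$.

Finally, $\sigma$ is a $g$-shuffle of the resulting permutation, with the intervals as groups. It is no worse, since it is optimal. □

*Proof of Theorem 4.1(b).* **The graph.** Take grid vertices $z_{i,j}$ in rows $0\le i\le g$ and columns $0\le j\le2h$. A *bundle* from $v$ to $w$ consists of $2g$ directed paths of length two from $v$ to $w$, each with its own new midpoint. The graph has:

- a bundle from $z_{i,j}$ to $z_{i',j+1}$ whenever $j<2h$ and at least one of $i=i'$, $i=0$, $i'=g$ holds;
- the $h$ *short arcs* $(z_{g,j},z_{0,j})$ for odd $j$;
- the $g$ *long arcs* $(z_{i-1,2h},z_{i,0})$ for $1\le i\le g$.

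There are $3g$ bundles between any two consecutive columns, so $n=\Theta(g^2h)$.

In the following two orderings, we place the midpoints of each bundle directly after its first vertex. If we list the grid by increasing columns, and each column by decreasing rows, exactly the long arcs are back arcs. So the optimum is at most $g$. If we list it by increasing rows, and each row by increasing columns, exactly the short arcs are back arcs.

**The trap.** Let $\pi$ be any permutation whose back arcs are exactly the short arcs. The bundles within rows and the long arcs force $\pi$ to list the grid by increasing rows. Let $\sigma$ be a $g$-shuffle of $\pi$ that resolves $d$ short arcs. If $d=0$, then $\sigma$ is worse than $\pi$ or has the same back arcs. We show that $f(\sigma)>h$ whenever $d\ge1$.

Call a bundle from $v$ to $w$ *reversed* if $w<_\sigma v$, and let $b$ be the number of reversed bundles. Each of them contains at least $2g$ back arcs.

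Consider $g$ resolved short arcs in columns $j_1<\dots<j_g$. We claim that some bundle between columns $j_1$ and $j_g$ is reversed. Suppose not, and put
$$w_0=z_{g,j_1},\qquad w_i=z_{g-i,\,j_i+1}\quad(1\le i<g),\qquad w_g=z_{0,j_g}.$$
Since $j_{i+1}\ge j_i+2$, we have for $1\le i<g$
$$z_{g,j_i}<_\sigma z_{0,j_i}<_\sigma w_i<_\sigma z_{g,j_i+2}\le_\sigma z_{g,j_{i+1}}.$$
Together with $z_{g,j_g}<_\sigma w_g$, this gives $w_0<_\sigma\dots<_\sigma w_g$. But $w_i$ lies in row $g-i$, so $\pi$ lists these $g+1$ vertices in the opposite order. Two of them belong to the same group of the shuffle, a contradiction.

Split the resolved short arcs, in order of their columns, into consecutive sets of size $g$. These sets span disjoint ranges of columns, so $b\ge\lfloor d/g\rfloor$. Equivalently, $d<g(b+1)$.

If $b\ge1$, then $d<2gb$ and $f(\sigma)\ge h-d+2gb>h$.

If $b=0$, then $d<g$. Let $j$ be the column of a resolved short arc. For every $1\le i\le g$,
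$$z_{i,0}\le_\sigma z_{i,j-1}<_\sigma z_{g,j}<_\sigma z_{0,j}<_\sigma z_{i-1,j+1}\le_\sigma z_{i-1,2h}.$$
So all long arcs are back arcs, and $f(\sigma)\ge h-d+g>h$.

By induction, every $g$-descent from $\pi$ keeps exactly the $h$ short arcs as back arcs. As $h>g$, no such descent reaches an optimal permutation. By part (a), the optimum is therefore exactly $g$. □
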